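\documentclass[11pt,leqno]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\IC}{\mathbb C}
\newcommand{\IR}{\mathbb R}
\newcommand{\IZ}{\mathbb Z}
\newcommand{\IP}{\mathbb P}
\newcommand{\IE}{\mathbb E}
\newcommand{\IA}{\mathbb A}
\newcommand{\IF}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\im}{\mathrm i}
\newcommand{\sq}{\mathsf q}
\newcommand{\xnul}{x_{\rm null}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Global Convergence of Alternating Projection with the Null Initialization
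from One or Two Coded Diffraction Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Fannjiang and Liu proved that alternating projection (AP) converges locally for
phase retrieval with two oversampled coded diffraction patterns, or with one pattern and a
real object. We obtain global convergence from the same data, by applying their null
initialization to the trigonometric interpolant of the measured intensities.

For planar objects without vanishing or dominant pixels there is a sharp threshold. Let
$\kappa=4\pi\sqrt{\det\Sigma}$, where $\Sigma$ is the covariance matrix of the object's
intensity profile on the unit square. With probability tending to one, the zeros of the
patterns determine the object by linear equations if $\kappa>1$, and they do not if
$\kappa<1$. Every phase object on a rectangle has $\kappa>\pi/3>1$. Above the threshold,
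the null vector built on a small fraction $\sigma$ of weak samples has squared error
$O(\sigma)$, and the Parallel, Serial and Real-constrained AP converge geometrically from
it to the true object. The lifted form of AP converges geometrically from every starting
point. In three or more dimensions a nondegeneracy condition replaces the threshold. The
constants depend on the object and the masks.
\end{abstract}

\section{Introduction}

Coherent diffractive imaging records the intensity of a diffracted wave and has to infer
its phase. Each exposure damages the specimen, so guarantees that need very few diffraction
patterns are of particular interest. The basic reconstruction method is alternating
projection (AP), introduced in this context by Gerchberg and Saxton \cite{GS} and Fienup
\cite{Fie}.

Fannjiang \cite{Fan} showed that two oversampled patterns taken through independent random
phase masks determine a complex object, and that one such pattern determines a real object.
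For these two schemes, Chen, Fannjiang and Liu \cite{CFL} proved that three forms of AP
converge geometrically when started close enough to the object. As a starting point they
proposed the \emph{null vector}, the unit vector most nearly orthogonal to the fraction
$\sigma$ of measurement vectors with the weakest response. For Gaussian measurements, far
more numerous than the unknowns, they bounded its squared error by $O(\sigma)$. They left
open the corresponding bound for coded diffraction patterns, and the global convergence of
AP started from the null vector.

Our approach to both questions rests on two observations. First, an oversampled pattern
determines the intensity at every frequency. The weak samples can therefore be chosen on an
arbitrarily fine grid without any further measurement. As $\sigma\to0$ they cluster at the
\emph{dark points}, where the intensity is zero, and each dark point is an exact linear
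equation for the object. Second, in the plane there are just enough dark points. A phase
object with $n$ pixels has about $\pi n/6\approx0.524\,n$ of them per pattern. So two
patterns give about $1.047\,n$ complex equations, and one pattern gives as many real
equations.

The difficulty is to show that these equations have full rank, since their locations and
their coefficients come from the same masks. We do so by computing the monodromy of the
dark points as the masks vary. The outcome is
\begin{itemize}
\item[i)] a sharp threshold for the dark points to determine the object, and an $O(\sigma)$
error bound for the null vector above it (Theorem \ref{thm:null});
\item[ii)] convergence to the true object of all three AP iterations of \cite{CFL},
unmodified, from this null vector (Theorem \ref{thm:AP});
\item[iii)] geometric convergence of lifted AP from every starting point, and in particular
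exactness of PhaseLift with one or two random phase masks (Theorem \ref{thm:lift}).
\end{itemize}
These results assume more about the object and the masks than the local theorems of
\cite{CFL}, and we do not bound their constants in terms of $n$.

\subsection{Set-up}

Let $d\ge2$, $M=(M_1,\dots,M_d)$, $\cM=\{j\in\IZ^d:0\le j_i\le M_i\}$ and $n=|\cM|$.
Throughout, the object $x_0\in\IC^{\cM}=\IC^n$ is deterministic and
\[
M_i\ge19\ \text{ for all } i,\qquad \|x_0\|=1,\qquad
\rho_j:=|x_0(j)|^2>0\ \text{ for all } j\in\cM .
\]
The masks are $\mu_l(j)=e^{\im\phi_l(j)}$, $l=1,\dots,L$, where the phases $\phi_l(j)$ are
independent and have no atoms. For $h\in\IC^n$ and $w\in\IR^d/\IZ^d$ put
\[
Y_lh(w)=\sum_{j\in\cM}\mu_l(j)h(j)e^{-2\pi\im j\cdot w},\qquad y_l=Y_lx_0 .
\]
For an integer $R\ge1$ let $\cL_R\subset\IR^d/\IZ^d$ be the grid through $0$ with spacing
$1/(R(2M_i+1))$ in the $i$th coordinate. The standard oversampled grid is $\cL_1$. The map
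$A_l^*h=|\cL_1|^{-1/2}\,Y_lh|_{\cL_1}$ is an isometry, and the data are
\[
b_l=|A_l^*x_0|,\qquad l=1,\dots,L.
\]
We shall use repeatedly the following \emph{interpolation property}: a trigonometric
polynomial with frequencies in $\cM-\cM$ is a linear function of its samples on $\cL_1$. In
particular $b_l$ determines $|y_l(w)|^2$ for all $w$.

As in \cite{CFL} there are two cases, each with a constraint set $\cX$ and its span $V$.

\medskip
\noindent{\bf 1) One-pattern case:} $L=1$, $x_0\in\cX=\IR^n$ or $\IR^n_+$, and $V=\IR^n$.

\smallskip
\noindent{\bf 2) Two-pattern case:} $L=2$ and $\cX=V=\IC^n$.
\medskip

Let $\xi_j=(j_1/M_1,\dots,j_d/M_d)$, and let $\Sigma$ be the covariance matrix of the
probability measure $\sum_j\rho_j\delta_{\xi_j}$ on $[0,1]^d$. For $d=2$ put
\[
\kappa=4\pi\sqrt{\det\Sigma}.
\]
Asymptotic statements refer to a sequence of objects in a fixed dimension $d$ and use the
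following hypotheses.
\begin{itemize}
\item[(A)] $\min_iM_i\to\infty$, $\|x_0\|_\infty\to0$, and the mask phases are uniform on
$[0,2\pi)$.
\item[(S)] If $d=2$, then $\liminf\kappa>1$. If $d\ge3$, then the second largest eigenvalue
of $\Sigma$ is bounded away from zero.
\end{itemize}
When $|x_0|$ is constant, $\Sigma$ is diagonal with entries $(M_i+2)/(12M_i)$, so
$\kappa>\pi/3$. Thus (S) holds for all phase objects. It also holds whenever
$\sum_j\rho_j\delta_{\xi_j}$ converges weakly to the uniform measure.

\subsection{Other literature}

The local theory for one or two patterns is due to \cite{CFL} for AP and to \cite{CF} for
the Douglas--Rachford algorithm. For Gaussian measurements, the null vector is studied
further in \cite{CFL2}, and Waldspurger \cite{Wal} proved that suitably initialized AP
succeeds with $O(n)$ measurements.

The global guarantees for random masks that we know of use a number of patterns that grows
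with $n$. For PhaseLift this number was $O(\log^4n)$ in \cite{CLS} and $O(\log^2n)$ in
\cite{GKK}, and Huang and Li \cite{HL} recently reduced it to $O(\log n)$. See
\cite{CJWX,HW} for recent nonconvex results. These works cover every fixed signal and do
not oversample, so they are not contained in ours. Two specially designed deterministic
masks are known to suffice for a semidefinite program \cite{JEH}. Recovery from one random
mask with an image prior is demonstrated empirically in \cite{Hu}.

The idea of using the real zeros of a Fourier magnitude as linear constraints is old. It
appears, without masks, in Wackerman and Yagle \cite{WY} and in Chen, Fiddy, Liao and
Pommet \cite{CFLP}, as a way of producing estimates. Complex zero sets underlie the direct
method of \cite{LFB}. The density of zeros of a Gaussian wave was computed by Berry
\cite{Berry}. Deducing the independence of linear conditions from monodromy is Harris's
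uniform position principle \cite{Harris}. What is needed here is that principle for a much
smaller family than usual, in which only the phases of the coefficients vary.

Section \ref{sec:null} treats the null initialization and Section \ref{sec:AP} the
convergence of AP. Section \ref{sec:dark} develops the geometry of the dark points. It is
applied to two patterns in Section \ref{sec:two} and to one pattern in Section
\ref{sec:one}. Appendix \ref{app} counts the dark points and completes the proof of Theorem
\ref{thm:null}.

\section{The null initialization}\label{sec:null}

Let $N_R=L|\cL_R|$ and let $\sigma\in(0,1)$ be such that $\sigma N_R$ is an integer. Among
the pairs $(l,w)$ with $w\in\cL_R$, let $I$ consist of the $\sigma N_R$ pairs with the
smallest values of $|y_l(w)|$, ties being broken arbitrarily. Define
\begin{equation}\label{null}
\xnul\in\arg\min\{Q(x):x\in\cX,\ \|x\|=1\},\qquad Q(x)=\sum_{(l,w)\in I}|Y_lx(w)|^2 .
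\end{equation}
For $R=1$ this is the null vector of \cite{CFL}. For every $R$ it depends only on the masks
and the data $b_l$, by the interpolation property.

Let $Z_l=\{w:y_l(w)=0\}$ be the set of dark points of the $l$th pattern, and let
\[
\cN=\{h\in V:\ Y_lh=0\text{ on }Z_l\text{ for every }l\}.
\]
This space contains $x_0$. Its dimension is taken over $\IR$ in the one-pattern case and
over $\IC$ in the two-pattern case.

\begin{thm}\label{thm:null}
Assume {\rm(A)}, in either the one-pattern or the two-pattern case.
\begin{itemize}
\item[\rm(i)] If {\rm(S)} holds, then with probability tending to one $\dim\cN=1$, and
there are $C,\sigma_0>0$, depending only on $x_0$ and the masks, such that
\begin{equation}\label{error}
\|x_0x_0^*-\xnul\xnul^*\|_F^2\le C\sigma\qquad\text{whenever}\quad
CR^{-2}\le\sigma\le\sigma_0 .
\end{equation}
\item[\rm(ii)] If $d=2$ and $\limsup\kappa<1$, then $n^{-1}\dim\cN-(1-\kappa)\to0$ in
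probability.
\end{itemize}
\end{thm}

\begin{rmk}
The bound \eqref{error} has the same form as the Gaussian bound in \cite{CFL}. There, the
number of measurements must exceed $n/\sigma$. Here it does not depend on $\sigma$. The
choice $\sigma=1/R$ is admissible for all large $R$. If the dark points themselves are used
in place of $I$, then $\dim\cN=1$ says that the null vector is exactly $x_0$, up to a
global phase.
\end{rmk}

Call a dark point $w\in Z_l$ \emph{regular} if the differential of $y_l$ at $w$ has real
rank $2$. We show in Section \ref{sec:dark} that almost surely every dark point is regular.
The error bound is then a deterministic consequence of $\dim\cN=1$.

\begin{prop}\label{prop:error}
If $\dim\cN=1$ and every dark point is regular, then \eqref{error} holds for some
$C,\sigma_0>0$.
\end{prop}

\begin{proof}
Choose finitely many distinct pairs $(l_i,w_i)$, $w_i\in Z_{l_i}$, whose equations already
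define $\cN$. By compactness of the unit sphere there are $s>0$ and small balls $B_i$
centered at $w_i$, with the sets $\{l_i\}\times B_i$ disjoint, such that
\begin{equation}\label{frame}
\sum_i|Y_{l_i}h(w_i')|^2\ge s^2\|h\|^2\qquad\text{for all } w_i'\in B_i
\text{ and all } h\in V \text{ with } x_0^*h=0 .
\end{equation}

Near a dark point, $\Re y_l$ and $\Im y_l$ are two coordinates of a local chart. Away from
$Z_l$, the function $|y_l|$ is bounded below. Hence, for small $t$, the set
$\{|y_l|\le t\}$ has volume $O(t^2)$, and its part in any fixed neighborhood of a dark
point has volume at least a constant times $t^2$. The function $y_l$ is Lipschitz and the
cells of $\cL_R$ have diameter $O(1/R)$. So there are $c_1,C_1,t_0>0$ such that, for
$C_1/R\le t\le t_0$ and every $i$,
\begin{align*}
\#\{(l,w):w\in\cL_R,\ |y_l(w)|\le t\}&\le C_1t^2N_R,\\
\#\{w\in\cL_R\cap B_i:\ |y_{l_i}(w)|\le t\}&\ge c_1t^2N_R .
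\end{align*}
Let $t_-^2=\sigma/(2C_1)$ and $t_+^2=\sigma/c_1$. Both values are in the permitted range if
$C$ is large and $\sigma_0$ is small. The first count shows that $I$ contains every sample
with $|y_l|\le t_-$. The second shows that $|y_l|\le t_+$ on $I$. Therefore
\[
Q(x_0)\le\sigma^2N_R/c_1 .
\]
Also $I$ has at least $c_1t_-^2N_R$ elements in each $\{l_i\}\times B_i$. Grouping them
into disjoint tuples and applying \eqref{frame} gives
\[
Q(h)\ge\frac{c_1s^2}{2C_1}\,\sigma N_R\|h\|^2\qquad(h\in V,\ x_0^*h=0).
\]
Write $\xnul=\alpha x_0+h$ with $x_0^*h=0$. Since $\sqrt Q$ is a seminorm, $|\alpha|\le1$
and $Q(\xnul)\le Q(x_0)$, we have $Q(h)\le4Q(x_0)$. Thus
$\|h\|^2\le8C_1\sigma/(c_1s)^2$. The left side of \eqref{error} equals $2\|h\|^2$.
\end{proof}

\section{AP}\label{sec:AP}

Let $\odot$ denote the entrywise product, let $[\,\cdot\,]_\cX$ be the nearest-point
projection onto $\cX$, and put
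\[
\cF_l(x)=A_l\Big(b_l\odot\frac{A_l^*x}{|A_l^*x|}\Big),
\]
with $0/0$ read as $1$. The Parallel, Serial and Real-constrained AP of \cite{CFL} iterate
the maps
\[
\text{(PAP)}\quad\cF=\tfrac12(\cF_1+\cF_2),\qquad
\text{(SAP)}\quad\cF=\cF_2\circ\cF_1,\qquad
\text{(RAP)}\quad\cF=[\cF_1]_\cX .
\]
The first two belong to the two-pattern case and the third to the one-pattern case. All
three use only the measured grid $\cL_1$.

\subsection{Global convergence}

The dark points give a short proof of the spectral gap property of \cite{CF,CFL} in our
setting.

\begin{prop}\label{prop:gap}
Suppose that $\dim\cN=1$ and every dark point is regular. If $h\in V$ and
$\Re(\overline{A_l^*x_0}\odot A_l^*h)=0$ for every $l$, then $h\in\im\IR x_0$.
\end{prop}

\begin{proof}
By the interpolation property, $\Re(\bar y_l\,Y_lh)$ vanishes identically. Differentiating
at a dark point $w$ gives $\Re(\bar z\,Y_lh(w))=0$ for all $z$ in the range of the
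differential of $y_l$. This range is $\IC$, so $Y_lh(w)=0$. Hence $h\in\cN$, that is,
$h=\alpha x_0$. The hypothesis then gives $\Re\alpha=0$.
\end{proof}

\begin{thm}[PAP, SAP, RAP]\label{thm:AP}
The following holds almost surely on the event $\dim\cN=1$, and hence with probability
tending to one under {\rm(A)} and {\rm(S)}. There are $C,\sigma_0>0$ and $\lambda<1$,
depending only on $x_0$ and the masks, such that whenever $CR^{-2}\le\sigma\le\sigma_0$,
each of the three iterations satisfies
\[
\|\cF^k(\xnul)-e^{\im\theta}x_0\|\le C\sqrt\sigma\,\lambda^k,\qquad k=0,1,2,\dots,
\]
for some $\theta\in\IR$ independent of $k$.
\end{thm}

\begin{proof}
The local contraction is that of \cite{CFL}; we include the argument. Almost surely no
entry of $b_l$ vanishes, because the phases are independent and have no atoms. Then
$\cF_l$ fixes $x_0$ and is smooth near it, with real derivative
\[
\cD_lh=A_l\big(\im\,\omega_l\odot\Im(\bar\omega_l\odot A_l^*h)\big),\qquad
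\omega_l=A_l^*x_0/b_l .
\]
We have $\|\cD_lh\|^2\le\|h\|^2-\|\Re(\bar\omega_l\odot A_l^*h)\|^2$, and $\cD_lh=h$ when
the last term is zero. Let $\cD$ be $\frac12(\cD_1+\cD_2)$, $\cD_2\cD_1$ or $\cD_1$ for
PAP, SAP or RAP respectively. In each case $\|\cD h\|=\|h\|$ forces
$\Re(\bar\omega_l\odot A_l^*h)=0$ for every $l$. By Proposition \ref{prop:gap} there is
$\lambda<1$ with
\[
\max\{\|\cD h\|:h\in V,\ \|h\|=1,\ \Im(x_0^*h)=0\}<\lambda .
\]
The projection onto $\cX$ is nonexpansive and fixes $x_0$. Hence
$\|\cF(x_0+h)-x_0\|\le\lambda\|h\|$ for all sufficiently small $h\in V$ with
$\Im(x_0^*h)=0$.

Let $e(x)$ be the distance from $x$ to $\{\alpha x_0\in\cX:|\alpha|=1\}$. Near this set,
$\cF$ commutes with multiplication by such $\alpha$. After the optimal choice of $\alpha$,
the error $h=\bar\alpha x-x_0$ satisfies $\Im(x_0^*h)=0$. So, for $x\in\cX$ with $e(x)$
small,
\[
e(\cF(x))\le\lambda e(x),\qquad\|\cF(x)-x\|\le2e(x).
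\]
By Proposition \ref{prop:error}, $e(\xnul)=O(\sqrt\sigma)$. If $\sigma_0$ is small, these
inequalities apply to every iterate, and summing the increments proves the claim.
\end{proof}

\subsection{Lifted AP}

Work in the space of Hermitian $n\times n$ matrices, or of real symmetric ones in the
one-pattern case, with the Frobenius norm. Put $X_0=x_0x_0^*$ and
$\cA X=(\diag(A_l^*XA_l))_l$, so that $\cA X_0=(b_l^2)_l$. Let $P_+$ be the projection onto
the positive semidefinite cone, and $P_b$ the projection onto the affine space
$\{X:\cA X=\cA X_0\}$. The lifted iteration $X\mapsto P_+P_bX$, considered by Demanet and
Hand \cite{DH}, has no parameters.

\begin{thm}[Lifted AP]\label{thm:lift}
The following holds almost surely on the event $\dim\cN=1$, and hence with probability
tending to one under {\rm(A)} and {\rm(S)}. There is $C$, depending only on $x_0$ and the
masks, with
\begin{equation}\label{lip}
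\|X-X_0\|_F\le C\|\cA X-\cA X_0\|\qquad\text{for all }X\succeq0 .
\end{equation}
In particular $X_0$ is the only positive semidefinite matrix consistent with the data. The
iterates of $P_+P_b$ converge geometrically to $X_0$ from every starting point.
\end{thm}

\begin{proof}
We follow the usual scheme of a dual certificate combined with injectivity on the tangent
space \cite{CLS,DH}. The dark points supply the certificate. Write
\[
H:=X-X_0=x_0h^*+hx_0^*+X_\perp,\qquad X_\perp=(\mathrm{Id}-X_0)X(\mathrm{Id}-X_0)\succeq0,
\]
with $h\in V$. Take the points $w_i$ of \eqref{frame} and define $v_i$ by
$v_i^*x=Y_{l_i}x(w_i)$. Since $v_i^*x_0=0$, applying \eqref{frame} to the eigenvectors of
$X_\perp$ gives
\[
s^2\operatorname{tr}X_\perp\le\sum_iv_i^*X_\perp v_i=\sum_iv_i^*Hv_i .
\]
By the interpolation property the right side is a linear function of $\cA H$. Hence
$\|X_\perp\|_F=O(\|\cA H\|)$. By Proposition \ref{prop:gap}, $\cA$ is injective on
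$\{x_0h^*+hx_0^*:h\in V\}$. So $\|H-X_\perp\|_F=O(\|\cA H\|+\|X_\perp\|_F)$, which proves
\eqref{lip}.

For $X\succeq0$, \eqref{lip} gives $\|X-P_bX\|_F\ge c\|X-X_0\|_F$ with a constant $c>0$.
By Pythagoras, $\|P_bX-X_0\|_F^2\le(1-c^2)\|X-X_0\|_F^2$. Finally, $P_+$ is nonexpansive
and fixes $X_0$, and all iterates after the first are positive semidefinite.
\end{proof}

\section{Dark points}\label{sec:dark}

We now consider a single mask $\mu$ and let the masked object $a=\mu\odot x_0$ range over
the complex torus $\IA=(\IC^*)^\cM$, keeping the numbers $\rho_j$ fixed. Put
\[
p_a(z)=\sum_{j\in\cM}a_jz^j,\qquad q_a(z)=\sum_{j\in\cM}\frac{\rho_j}{a_j}z^{-j},\qquad
\Gamma_a=\{z\in(\IC^*)^d:p_a(z)=q_a(z)=0\}.
\]
For an actual mask $\rho_j/a_j=\bar a_j$, so $q_a=\overline{p_a}$ on the unit torus. The
substitution $z_i=e^{-2\pi\im w_i}$ therefore identifies the dark points with the points of
$\Gamma_a$ on the unit torus.

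A statement holds for \emph{generic} $a$ if it holds off the zero set of a nonzero
polynomial. Such a statement holds almost surely for $a=\mu\odot x_0$, because a nonzero
polynomial in independent atomless variables is almost surely nonzero. For the standard
algebraic geometry used below see \cite{Hart}.

\subsection{The complex dark set}

\begin{prop}\label{prop:CI}
For generic $a$:
\begin{itemize}
\item[\rm(i)] $dp_a\wedge dq_a\ne0$ at every point of $\Gamma_a$;
\item[\rm(ii)] $\Gamma_a$ is nonempty, and for $d=2$ it has exactly $D:=2M_1M_2$ points;
\item[\rm(iii)] every polynomial with exponents in $\cM$ that vanishes on $\Gamma_a$ is a
linear combination of $p_a$ and $\tilde p_a:=z^Mq_a$.
\end{itemize}
\end{prop}

By (i), almost surely every dark point is regular.

\begin{proof}
(i) The gradients of $p_a(z)$ and $q_a(z)$ with respect to $(\log a_j)_j$ are $(a_jz^j)_j$
and $(-\rho_ja_j^{-1}z^{-j})_j$. They are proportional only if $a_j^2=\tau\rho_jz^{-2j}$
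for some $\tau$ and all $j$. This confines $a$ to a set of dimension at most $d+1<n$. Off
the closure of that set, the two equations cut out $\{(a,z):z\in\Gamma_a\}$ transversally.
A generic $a$ is a regular value of the projection of this manifold to $\IA$, which is (i).

(ii), (iii) Regard $p_a$ and $\tilde p_a$ as sections of the ample line bundle $\cO(M)$ on
$(\IP^1)^d$, and let $W$ be their common zero scheme. It is nonempty, and its components
have dimension at least $d-2$.

The complement of $(\IC^*)^d$ is a union of tori, one of dimension $e\le d-1$ for each
proper $e$-dimensional face $F$ of the box $\cM$. On that torus, $p_a$ and $\tilde p_a$
restrict to the polynomials with coefficients $a_j$ and $\rho_{M-j}/a_{M-j}$, $j\in F$.
The faces $F$ and $M-F$ are disjoint, so these coefficients are independent and generic.
The common zero set on this torus therefore has dimension at most $e-2\le d-3$, and is
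empty if $e<2$.

Hence every component of $W$ meets $(\IC^*)^d$. By (i), $W$ is a generically reduced
complete intersection. Being Cohen--Macaulay it is reduced, and it is the closure of
$\Gamma_a$. B\'ezout's theorem on $\IP^1\times\IP^1$ gives (ii). For (iii), use the Koszul
sequence
\[
0\to\cO(-M)\to\cO\oplus\cO\xrightarrow{(p_a,\tilde p_a)}\mathcal I_W(M)\to0 .
\]
Since $d\ge2$ and $H^0(\IP^1,\cO(-M_i))=0$ for every $i$, the K\"unneth formula gives
$H^1(\cO(-M))=0$. So $p_a$ and $\tilde p_a$ span $H^0(\mathcal I_W(M))$.
\end{proof}

Write a vector $h\in\IC^n$ as $h=x_0\odot g$, and for $\zeta\in(\IC^*)^d$ define the
hyperplanes
\[
H^+(a,\zeta)=\Big\{g:\sum_ja_jg_j\zeta^j=0\Big\},\qquad
H^-(a,\zeta)=\Big\{g:\sum_j\frac{\rho_j}{a_j}g_j\zeta^{-j}=0\Big\}.
\]
A dark point $\zeta$ imposes the condition $g\in H^+(a,\zeta)$. Let $\mathbf 1$ be the
all-ones vector, which corresponds to $x_0$. Part (iii) says that for generic $a$
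\begin{equation}\label{full}
\bigcap_{\zeta\in\Gamma_a}H^\pm(a,\zeta)=\spn\{\mathbf 1,g^\pm(a)\},\qquad
g^+_j=\frac{\rho_{M-j}}{a_ja_{M-j}},\quad g^-_j=\frac{a_ja_{M-j}}{\rho_j}.
\end{equation}
The vectors $\mathbf 1,g^+,g^-$ are linearly independent for generic $a$. Indeed, the
products $t=a_ja_{M-j}$ for three different pairs $\{j,M-j\}$ are independent variables,
and the functions $1,t^{-1},t$ are linearly independent.

\subsection{Uniform position}

For $k\ge1$ let
\[
X_k=\{(a,\zeta_1,\dots,\zeta_k):\ a\in\IA,\ \ \zeta_1,\dots,\zeta_k\in\Gamma_a
\text{ pairwise distinct}\}.
\]
We use four published results.
\begin{itemize}
\item[(R1)] \cite{Weil} If $\chi$ is a nontrivial additive character of a finite field
$\IF$ of odd order $\sq$, and $(u,v)\in\IF^2\setminus\{0\}$, then
$|\sum_{t\in\IF^*}\chi(ut+v/t)|\le2\sqrt\sq$.
\item[(R2)] \cite{LW} A geometrically irreducible variety of dimension $e$ over a finite
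field has $(1+o(1))\sq^e$ points over the extension of order $\sq$, as $\sq\to\infty$.
\item[(R3)] \cite[9.7.7]{EGA} For a morphism of finite type between Noetherian schemes, the
set of points of the base with geometrically irreducible fiber is constructible.
\item[(R4)] \cite{Cam} A $4$-transitive permutation group of degree greater than $24$
contains the alternating group. This rests on the classification of finite simple groups.
\end{itemize}

\begin{prop}\label{prop:irr}
$X_k$ is irreducible for $1\le k\le4$.
\end{prop}

\begin{proof}
The equations of $X_k$ are defined over the finitely generated ring
$\Lambda=\IZ[\frac12,\rho_j^{\pm1}:j\in\cM]\subset\IC$. The closed points of
$\operatorname{Spec}\Lambda$ have finite residue fields, and every nonempty constructible
subset contains one. By (R3) it suffices to prove geometric irreducibility after reduction
modulo each maximal ideal of $\Lambda$.

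Let $\IF$ be an extension of order $\sq$ of such a residue field, and fix distinct points
$\zeta_1,\dots,\zeta_k\in(\IF^*)^d$. By orthogonality of characters, the number of
$a\in(\IF^*)^\cM$ with all $\zeta_i\in\Gamma_a$ is
\begin{equation}\label{count}
\sq^{-2k}\sum_{\alpha,\beta\in\IF^k}\ \prod_{j\in\cM}\ \sum_{t\in\IF^*}
\chi\Big(t\sum_i\alpha_i\zeta_i^j+\frac{\rho_j}t\sum_i\beta_i\zeta_i^{-j}\Big).
\end{equation}
For each $i$, some product of at most three linear polynomials vanishes at all the points
other than $\zeta_i$ and not at $\zeta_i$. Hence, if $\alpha\ne0$, the function
$j\mapsto\sum_i\alpha_i\zeta_i^j$ does not vanish identically on any cube
$j_0+\{0,1,2,3\}^d$. The same holds for $\beta$, with the points $\zeta_i^{-1}$.

Since $M_i\ge19$, the box $\cM$ contains $25$ disjoint such cubes. By (R1), each product in
\eqref{count} with $(\alpha,\beta)\ne0$ has modulus at most $2^{25}\sq^{n-25/2}$. As
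$2k\le8$, the count is
\[
\sq^{-2k}(\sq-1)^n+O(\sq^{n-25/2})=(1+o(1))\,\sq^{n-2k},
\]
uniformly in the $\zeta_i$. Summing over the $\zeta_i$ gives $|X_k(\IF)|=(1+o(1))\sq^e$
with $e=n+kd-2k$.

Every geometric component has dimension at least $e$, since there are $2k$ equations in
$n+kd$ variables. Let $\sq\to\infty$ through fields over which all components are defined.
By (R2) there is exactly one component.
\end{proof}

\begin{prop}\label{prop:UP}
Let $d=2$, let $E\subset\IC^n$ be a fixed subspace, and let $H$ stand for either $H^+$ or
$H^+\cap H^-$. There are integers $\delta(0)\ge\dots\ge\delta(D)$ such that, for generic
$a$ and for \emph{every} subset $S\subset\Gamma_a$,
\[
\dim\Big(E\cap\bigcap_{\zeta\in S}H(a,\zeta)\Big)=\delta(|S|).
\]
The sequence $\delta$ decreases strictly until it reaches $\delta(D)$. For $H=H^+$ it is
given by $\delta(k)=\max\{\dim E-k,\ \delta(D)\}$.
\end{prop}

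\begin{proof}
Let $\IA^\circ$ be a nonempty Zariski open set on which Proposition \ref{prop:CI} holds.
Over it, $X_1$ is an unramified covering with $D>24$ sheets. By Proposition
\ref{prop:irr}, the part of $X_4$ over $\IA^\circ$ is connected. So the monodromy group of
the covering is $4$-transitive. By (R4) it contains the alternating group, and is therefore
transitive on the $k$-element subsets of $\Gamma_a$ for every $k$.

Consequently the variety of pairs $(a,S)$ with $a\in\IA^\circ$, $S\subset\Gamma_a$ and
$|S|=k$ is smooth and connected, hence irreducible, of dimension $n$. The dimension in the
statement equals its minimum $\delta(k)$ off a proper closed subvariety. That subvariety
has dimension less than $n$, so a generic $a$ is not in its projection.

If $\delta(k+1)=\delta(k)$, then no further point of $\Gamma_a$ imposes a condition on the
space defined by a given $k$-element subset. Hence $\delta(D)=\delta(k)$. The last
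assertion follows because a hyperplane lowers the dimension by at most one.
\end{proof}

Since Proposition \ref{prop:UP} holds for all subsets at once, it applies to the set of
dark points, however this set depends on the mask. In higher dimensions it is replaced by a
simpler fact.

\begin{prop}\label{prop:dense}
Let $d\ge3$. Almost surely the set of dark points is either empty or Zariski dense in
$\Gamma_a$.
\end{prop}

\begin{proof}
Consider $\Gamma_a$ over an algebraic closure of the function field $\IC(\IA)$. It is
smooth of dimension $d-2\ge1$. Suppose that it has more than one component. The pairs of
distinct points in the same component, and the pairs in different components, then split
the generic fiber of $X_2\to\IA$ into two nonempty disjoint closed Galois-invariant sets.
This contradicts Proposition \ref{prop:irr}. By (R3), $\Gamma_a$ is irreducible for generic
$a$.

Near a regular dark point, the dark points form a totally real submanifold of real
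dimension $d-2$ in the complex manifold $\Gamma_a$ of dimension $d-2$. A polynomial that
vanishes on them vanishes on an open subset of $\Gamma_a$, and hence on all of it.
\end{proof}

\section{Two patterns}\label{sec:two}

The results of this section and the next hold for each fixed $n$ and do not use (A) or (S).

\begin{thm}\label{thm:two}
In the two-pattern case the following holds almost surely. If $d\ge3$ and $Z_1,Z_2$ are
nonempty, then $\dim\cN=1$. If $d=2$, then
\[
\dim\cN=\max\{\varepsilon,\ n-|Z_1|-|Z_2|\},
\]
where $\varepsilon=1$ if $Z_1$ and $Z_2$ are both nonempty, and $\varepsilon=2$ otherwise.
\end{thm}

\begin{proof}
As $a$ varies, the vectors $g^+(a)$ fill a Zariski dense subset of the fixed subspace
\[
E_{\rm sym}=\{g:\rho_jg_j=\rho_{M-j}g_{M-j}\text{ for all }j\}.
\]
If $H^+(a,\zeta)\supset E_{\rm sym}$, then
$a_j\zeta^j/\rho_j=-a_{M-j}\zeta^{M-j}/\rho_{M-j}$ for all $j$. This expresses
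$\lfloor n/2\rfloor>d$ independent ratios $a_j/a_{M-j}$ as functions of $\zeta$. So for
generic $a$, no hyperplane $H^+(a,\zeta)$ contains $E_{\rm sym}$.

Let $a=\mu_1\odot x_0$ and $a'=\mu_2\odot x_0$. Condition on the first mask and put
$E=\bigcap_{\zeta\in Z_1}H^+(a,\zeta)$, which contains $\mathbf 1$. If $Z_1$ is nonempty,
then $E\not\supset E_{\rm sym}$, so $g^+(a')\notin E$ for generic $a'$. By \eqref{full},
\begin{equation}\label{twin}
\dim\Big(E\cap\bigcap_{\zeta\in\Gamma_{a'}}H^+(a',\zeta)\Big)=
\begin{cases}1,&Z_1\ne\emptyset,\\2,&Z_1=\emptyset.\end{cases}
\end{equation}
For $d\ge3$ the claim now follows from Proposition \ref{prop:dense}.

For $d=2$, apply Proposition \ref{prop:UP} to the first mask and the subspace $\IC^n$. By
\eqref{full} it gives $\dim E=\max\{2,n-|Z_1|\}$. Now apply it to the second mask and the
subspace $E$, which is independent of that mask. It shows that $\dim\cN$ is the larger of
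$\dim E-|Z_2|$ and the number in \eqref{twin}. This is the stated formula.
\end{proof}

\section{One pattern}\label{sec:one}

Now $x_0$ and $h$ are real, and so is $g$. At a dark point, the coefficients defining $H^-$
are the complex conjugates of those defining $H^+$. So in the coordinates $g$, the
complexification of $\cN$ is
\[
\bigcap_{\zeta\in Z_1}\big(H^+(a,\zeta)\cap H^-(a,\zeta)\big).
\]
By \eqref{full}, the same intersection over all of $\Gamma_a$ has dimension one.

For $d=2$, let $\delta$ be the sequence of Proposition \ref{prop:UP} with $E=\IC^n$ and
$H=H^+\cap H^-$. Thus $\delta(D)=1$. Uniform position guarantees only one new condition per
point, and we need two. The key fact is that $H^+(a,\zeta)\cap H^-(a,\zeta)$ consists of
the variations of $\log a$ that leave $\zeta$ fixed to first order. So it suffices to show
that about $n/2$ points of $\Gamma_a$ can be moved independently.

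\begin{prop}\label{prop:move}
Let $d=2$ and $k_0=(M_2+1)\lfloor M_1/2\rfloor$. Then $\delta(k_0)=n-2k_0$.
\end{prop}

\begin{proof}
Put $m=M_1+1$, $m'=M_2+1$, $u=\lfloor M_1/2\rfloor$ and $u'=M_1-u\in\{u,u+1\}$. Write
\[
p_a(s,t)=\sum_{r=0}^{M_2}P_r(s)t^r,\qquad q_a(s,t)=\sum_{r=0}^{M_2}\check P_r(s)t^{-r}.
\]
Both $P_r$ and $\check P_r$ depend only on the $r$th row $(a_{(i,r)})_{0\le i<m}$ of $a$.

\emph{Step 1: a fiber of the expected dimension.} Fix distinct positive numbers
$s_1,\dots,s_{u'}$. Let $U\subset\IC^m$ be the space of $\alpha$ such that
$\sum_i\alpha_is^i$ vanishes at $s_1,\dots,s_u$. Let $U'\subset\IC^m$ be the space of
$\alpha'$ such that $\sum_i\alpha_i's^{-i}$ vanishes at $s_1,\dots,s_{u'}$. Generalized
Vandermonde matrices with distinct positive nodes are invertible. So nonzero vectors in $U$
and $U'$ have at least $u+1$ and $u'+1$ nonzero entries, respectively. As $u+u'+2>m$, their
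entrywise product is nonzero. It therefore defines a morphism
\[
\IP(U)\times\IP(U')=\IP^{u'}\times\IP^{u}\longrightarrow\IP^{m-1}.
\]
This morphism pulls $\cO(1)$ back to the ample bundle $\cO(1,1)$, so it is finite. Since
$u+u'=m-1$, it is surjective. Apply this to the point $(\rho_{(i,r)})_i$ for each row $r$.
We find that
\[
F'=\{a\in\IA:\ P_r(s_1)=\dots=P_r(s_u)=\check P_r(s_1)=\dots=\check P_r(s_{u'})=0
\text{ for all }r\}
\]
is nonempty and has dimension $m'$, one for the scaling of each row.

Choose $m'$ distinct numbers in $\IC^*$, and let $\zeta^\circ$ list the $k_0$ points whose
first coordinate is one of $s_1,\dots,s_u$ and whose second coordinate is one of these
numbers. The fiber $F$ of $X_{k_0}\to(\IC^*)^{2k_0}$ over $\zeta^\circ$ is defined by the
vanishing of every $P_r$ and $\check P_r$ at $s_1,\dots,s_u$. So $F'$ is cut out of $F$ by
$m'(u'-u)$ equations. At each point of $F'$, the local dimension of $F$ is therefore at
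most $m'(1+u'-u)=n-2k_0$.

\emph{Step 2: control of common factors.} Take $a\in F'$ and $s_*\in\IC^*$ at which no
$P_r$ or $\check P_r$ vanishes. Multiply the $r$th row of $a$ by $\tau_r\in\IC^*$; the
result is still in $F'$. If the new $p(s_*,\cdot)$ and $q(s_*,\cdot)$ have a common root
$t$, then the numbers $\beta_r=\tau_rP_r(s_*)t^r$ satisfy
\[
\sum_r\beta_r=0,\qquad\sum_r\frac{P_r(s_*)\check P_r(s_*)}{\beta_r}=0 .
\]
The second sum is not identically zero on the hyperplane defined by the first, because it
has a pole along $\beta_0=0$. So these $\beta$ form a set of dimension at most $m'-2$, and
the corresponding $\tau$ a set of dimension at most $m'-1$. A generic $\tau$ thus gives a
point $a^\circ\in F'\cap\Omega$. Here $\Omega\subset\IA$ is the Zariski open set on which
no $P_r(s_*)$ or $\check P_r(s_*)$ vanishes and $p_a(s_*,\cdot)$,
$\tilde p_a(s_*,\cdot)$ have nonzero resultant.

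For $a\in\Omega$, a common factor of $p_a$ and $\tilde p_a$ cannot involve $t$. Otherwise
its leading coefficient in $t$, which divides $P_{M_2}$, would be nonzero at $s_*$, and the
resultant would vanish. Hence $\Gamma_a$ consists of finitely many points and finitely many
lines $\{s=\text{const}\}$.

\emph{Step 3: a dimension count.} Let $T$ be an irreducible component of $X_{k_0}$ through
$(a^\circ,\zeta^\circ)$. Counting equations gives $\dim T\ge n$. By Step 1 and the theorem
on the dimension of fibers, $T\to(\IC^*)^{2k_0}$ is dominant. So at a general point of $T$
we have $a\in\Omega$, and the $\zeta_i$ have distinct first coordinates.

Let $v$ be the dimension of the general fiber of $T\to\IA$. At a general point of $T$, at
least $v$ of the $\zeta_i$ lie on lines contained in $\Gamma_a$, and these lines are
distinct. Thus the $m'$ polynomials $P_r$ have $v$ common roots. Such $a$ form a set of
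dimension at most $v+m'(m-v)$. Hence
\[
n\le\dim T\le2v+m'(m-v)=n-(m'-2)v .
\]
So $v=0$ and $T\to\IA$ is dominant.

Near a general point, $T$ is therefore the graph of a holomorphic map
$a\mapsto(\zeta_i(a))_{i\le k_0}$ with $a\in\IA^\circ$. Its differential has rank $2k_0$,
because $T\to(\IC^*)^{2k_0}$ is dominant. Differentiate $p_a(\zeta_i)=q_a(\zeta_i)=0$ in
the direction $\dot a_j=a_jg_j$ and use Proposition \ref{prop:CI}(i). This shows that
$\dot\zeta_i=0$ if and only if $g\in H^+(a,\zeta_i)\cap H^-(a,\zeta_i)$. The intersection
of these spaces over $i\le k_0$ is thus the kernel of the differential, of dimension
$n-2k_0$.
\end{proof}

\begin{thm}\label{thm:one}
In the one-pattern case the following holds almost surely. If $d\ge3$ and $Z_1$ is
nonempty, then $\dim\cN=1$. If $d=2$, then
\[
\dim\cN=\begin{cases}n-2|Z_1|,&\text{if }|Z_1|\le n/2-M_2-1,\\
1,&\text{if }|Z_1|\ge n/2+M_2.\end{cases}
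\]
\end{thm}

\begin{proof}
For $d\ge3$ use \eqref{full} and Proposition \ref{prop:dense}. For $d=2$ we have
$\dim\cN=\delta(|Z_1|)$. Each point lowers the dimension by at most two, so Proposition
\ref{prop:move} gives $\delta(k)=n-2k$ for $k\le k_0$. For $k\ge k_0$, strict decrease
gives $\delta(k)\le\max\{1,n-k_0-k\}$. It remains to note that
$n/2-M_2-1\le k_0\le n/2$.
\end{proof}

\section{Conclusion and discussion}

Under (A) and (S), the measurement schemes of \cite{CFL} admit a global convergence theorem
for AP, and their null initialization provides the starting point once the data are
interpolated. In the plane, the reason is that the dark points of two patterns slightly
outnumber the pixels and are in uniform position.

Three limitations remain. First, we have no lower bound in terms of $n$ for the constant
$s$ in \eqref{frame}. So we do not bound the refinement $R$, the running time or the noise
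amplification in terms of $n$. Second, we do not treat the choice $R=1$, $\sigma=1/2$ used
in the experiments of \cite{CFL}, or objects with vanishing pixels. Third, the threshold
$\kappa=1$ is proved to be sharp for the property $\dim\cN=1$. AP and PhaseLift also use
the nonzero intensities, and they may well succeed below it.

\appendix
\section{Proof of Theorem \ref{thm:null}}\label{app}

It remains to count the dark points.

\begin{prop}\label{prop:count}
Assume {\rm(A)}. If $d=2$, then $|Z_l|/n-\kappa/2\to0$ in probability. If $d\ge3$ and
{\rm(S)} holds, then $Z_l\ne\emptyset$ with probability tending to one.
\end{prop}

Granting this, Theorem \ref{thm:null} follows. For $d\ge3$, Theorems \ref{thm:two} and
\ref{thm:one} give $\dim\cN=1$ with probability tending to one. For $d=2$, the quantities
$|Z_1|+|Z_2|$ in the two-pattern case and $2|Z_1|$ in the one-pattern case are
$\kappa n+o(n)$ in probability, and $M_2=o(n)$. The same two theorems then give
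$\dim\cN=1$ with probability tending to one when $\liminf\kappa>1$, and give (ii) when
$\limsup\kappa<1$. The bound \eqref{error} is Proposition \ref{prop:error}.

\subsection{Proof of Proposition \ref{prop:count}}

We drop the index $l$. By passing to subsequences we may assume that
$\sum_j\rho_j\delta_{\xi_j}$ converges weakly to a measure $\nu$. Then $\Sigma$ converges
to the covariance matrix $\Sigma_\nu$ of $\nu$. For $w\in\IR^d/\IZ^d$ define the rescaled
field
\[
G_w(u)=y\big(w+(u_1/M_1,\dots,u_d/M_d)\big)
=\sum_ja_je^{-2\pi\im j\cdot w}e^{-2\pi\im\xi_j\cdot u},\qquad u\in[0,1]^d .
\]
The $a_j$ are independent and rotation invariant, so $y$ is stationary.

\emph{The local limit.} The derivatives of $G_w$ of each order have bounded second moments.
By Sobolev embedding, the laws of $G_w$ are tight in $C^1([0,1]^d)$. By Lindeberg's theorem
they converge to the law of the stationary circular complex Gaussian field $G$ with
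\[
\IE\,G(u)\overline{G(u')}=\int e^{-2\pi\im\xi\cdot(u-u')}\,d\nu(\xi).
\]
Let $w$ be uniform and independent of the mask. Given $w$, the covariance of $G_w(u)$ and
$G_0(u')$ is $\sum_j\rho_je^{-2\pi\im j\cdot w}e^{-2\pi\im\xi_j\cdot(u-u')}$. Its mean
square in $w$ is $\sum_j\rho_j^2\le\|x_0\|_\infty^2\to0$. So $(G_0,G_w)$ converges in law
to a pair of independent copies of $G$. Computing two moments, we get
$\int f(G_w)\,dw\to\IE f(G)$ in $L^2$ for every bounded continuous $f$ on $C^1$. By
monotone approximation, every lower semicontinuous $f\ge0$ satisfies
\begin{equation}\label{lsc}
\Pr\Big(\int f(G_w)\,dw>\theta\Big)\to1\qquad\text{for each }\theta<\IE f(G).
\end{equation}

\emph{The Gaussian density.} Let $d=2$, and put $\Delta(v)=|\Im(\bar v_1v_2)|$ for
$v\in\IC^2$. Then $\Delta(\nabla G)$ is the modulus of the real Jacobian of $G$. The
density of $G(0)$ at zero is $1/\pi$. Given $G(0)=0$, the gradient $\nabla G(0)$ has the
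law of $2\pi\Sigma_\nu^{1/2}\gamma$, where $\gamma$ is a standard complex Gaussian vector.
Also $\IE\,\Delta(\gamma)=\frac{\sqrt\pi}2\cdot\frac1{\sqrt\pi}=\frac12$. Let $\mathfrak m$
be $1/\pi$ times this conditional law. Then
\begin{equation}\label{KR}
\int\Delta\,d\mathfrak m=2\pi\sqrt{\det\Sigma_\nu}.
\end{equation}
When $\det\Sigma_\nu>0$, the Kac--Rice formula \cite[Chapter 6]{AW} states that \eqref{KR}
is the expected number of regular zeros of $G$ in the unit square; compare \cite{Berry}.

\emph{Lower bounds.} For $d=2$ let $f$ be the number of regular zeros in the open unit
square. It is lower semicontinuous on $C^1$, and $\int f(G_w)\,dw=|Z|/(M_1M_2)$ almost
surely. By \eqref{lsc}, for every $\epsilon>0$,
\begin{equation}\label{lower}
\Pr\Big(\frac{|Z|}{M_1M_2}>2\pi\sqrt{\det\Sigma_\nu}-\epsilon\Big)\to1 .
\end{equation}
For $d\ge3$ let $f$ be the indicator of having a regular zero in the open unit cube. By
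(S), some principal $2\times2$ minor of $\Sigma_\nu$ is positive. Formula \eqref{KR},
applied on the corresponding coordinate plane through the center of the cube, gives
$\IE f(G)>0$. So \eqref{lsc} proves the proposition for $d\ge3$.

\emph{Upper bound for $d=2$.} Let
$\varphi_\epsilon(z)=(2\pi\epsilon^2)^{-1}e^{-|z|^2/(2\epsilon^2)}$. A change of variables
near each dark point, Fatou's lemma and stationarity give
\[
\frac{\IE|Z|}{M_1M_2}\le\liminf_{\epsilon\to0}\,
\IE\big[\Delta(\nabla G_0(0))\,\varphi_\epsilon(G_0(0))\big].
\]
The left side is at most $2$ by Proposition \ref{prop:CI}(ii). So we can choose
$\epsilon_n\to0$ such that
\begin{equation}\label{upper}
\frac{\IE|Z|}{M_1M_2}\le\int\Delta\,d\mathfrak m_n+\frac1n,\qquad
\mathfrak m_n(B):=\IE\big[\mathbf 1_B(\nabla G_0(0))\,\varphi_{\epsilon_n}(G_0(0))\big].
\end{equation}
The Fourier transform of the measure $\mathfrak m_n$ at $\eta\in\IC^2$ is
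\begin{equation}\label{FT}
\frac1{4\pi^2}\int_\IC e^{-\epsilon_n^2|t|^2/2}
\prod_jJ_0\big(\sqrt{\rho_j}\,|t+2\pi\im\,\xi_j\cdot\eta|\big)\,dt ,
\end{equation}
where $J_0$ is the Bessel function. There is an absolute constant $c>0$ with
$|J_0(r)|\le(1+cr^2)^{-1/4}$. For large $n$ all $\rho_j\le1/48$, and concavity gives
$\log(1+c\rho_jr^2)\ge48\rho_j\log(1+cr^2/48)$. Hence
\begin{equation}\label{bessel}
\prod_{j\in\cM'}|J_0(\sqrt{\rho_j}\,r_j)|\le(1+cr^2/48)^{-4}\qquad
\text{if }\sum_{j\in\cM'}\rho_j\ge\tfrac13\text{ and all }r_j\ge r .
\end{equation}
For fixed $\eta$ and large $|t|$ we may take $r=|t|/2$, so dominated convergence applies to
\eqref{FT}. The integrand tends to the joint characteristic function of
$(G(0),\nabla G(0))$. Thus \eqref{FT} tends to the Fourier transform of $\mathfrak m$, and
$\mathfrak m_n\to\mathfrak m$ weakly.

Split $\cM$ into two parts, each of $\rho$-mass at least $1/3$, and write $G_0=G'+G''$
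accordingly. By \eqref{bessel}, $G''(0)$ has a density bounded by an absolute constant. It
is independent of $G'$, so
\[
\IE\big[|\nabla G'(0)|^4\varphi_{\epsilon_n}(G_0(0))\big]=O\big(\IE|\nabla G'(0)|^4\big)=O(1).
\]
The same holds with the parts exchanged. So the $\mathfrak m_n$ have bounded fourth
moments. Since $\Delta(v)\le|v|^2$, it follows that
$\int\Delta\,d\mathfrak m_n\to\int\Delta\,d\mathfrak m$.

By \eqref{KR} and \eqref{upper}, $\limsup\IE|Z|/(M_1M_2)\le2\pi\sqrt{\det\Sigma_\nu}$.
Together with \eqref{lower}, this gives convergence in probability. Finally $M_1M_2/n\to1$
and $\kappa/2\to2\pi\sqrt{\det\Sigma_\nu}$. \qed

\begin{thebibliography}{99}

\bibitem{AW} J.-M. Aza\"is and M. Wschebor, {\em Level Sets and Extrema of Random Processes
and Fields}, Wiley, 2009.

\bibitem{Berry} M. V. Berry, ``Disruption of wavefronts: statistics of dislocations in
incoherent Gaussian random waves,'' {\em J. Phys. A} {\bf 11}, 27--37 (1978).

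\bibitem{CJWX} J.-F. Cai, Z. Jin, T. Wu and R. Xia, ``Stable recovery and benign
overparameterized landscapes for phase retrieval from coded diffraction patterns,''
arXiv:2609.30825 (2026).

\bibitem{Cam} P. J. Cameron, ``Finite permutation groups and finite simple groups,''
{\em Bull. London Math. Soc.} {\bf 13}, 1--22 (1981).

\bibitem{CLS} E. J. Cand\`es, X. Li and M. Soltanolkotabi, ``Phase retrieval from coded
diffraction patterns,'' {\em Appl. Comput. Harmon. Anal.} {\bf 39}, 277--299 (2015).

\bibitem{CF} P. Chen and A. Fannjiang, ``Fourier phase retrieval with a single mask by
Douglas--Rachford algorithms,'' {\em Appl. Comput. Harmon. Anal.} {\bf 44}, 665--699 (2018).

\bibitem{CFL} P. Chen, A. Fannjiang and G.-R. Liu, ``Phase retrieval with one or two
diffraction patterns by alternating projections with the null initialization,''
{\em J. Fourier Anal. Appl.} {\bf 24}, 719--758 (2018); arXiv:1510.07379.

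\bibitem{CFL2} P. Chen, A. Fannjiang and G.-R. Liu, ``Phase retrieval by linear algebra,''
{\em SIAM J. Matrix Anal. Appl.} {\bf 38}, 854--868 (2017).

\bibitem{CFLP} P.-T. Chen, M. A. Fiddy, C.-W. Liao and D. A. Pommet, ``Blind deconvolution
and phase retrieval from point zeros,'' {\em J. Opt. Soc. Am. A} {\bf 13}, 1524--1531 (1996).

\bibitem{DH} L. Demanet and P. Hand, ``Stable optimizationless recovery from phaseless
linear measurements,'' {\em J. Fourier Anal. Appl.} {\bf 20}, 199--221 (2014).

\bibitem{Fan} A. Fannjiang, ``Absolute uniqueness of phase retrieval with random
illumination,'' {\em Inverse Problems} {\bf 28}, 075008 (2012).

\bibitem{Fie} J. R. Fienup, ``Phase retrieval algorithms: a comparison,'' {\em Appl. Opt.}
{\bf 21}, 2758--2769 (1982).

\bibitem{GS} R. W. Gerchberg and W. O. Saxton, ``A practical algorithm for the
determination of phase from image and diffraction plane pictures,'' {\em Optik} {\bf 35},
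237--246 (1972).

\bibitem{GKK} D. Gross, F. Krahmer and R. Kueng, ``Improved recovery guarantees for phase
retrieval from coded diffraction patterns,'' {\em Appl. Comput. Harmon. Anal.} {\bf 42},
37--64 (2017).

\bibitem{EGA} A. Grothendieck, ``\'El\'ements de g\'eom\'etrie alg\'ebrique IV, troisi\`eme
partie,'' {\em Publ. Math. IH\'ES} {\bf 28} (1966).

\bibitem{Harris} J. Harris, ``The genus of space curves,'' {\em Math. Ann.} {\bf 249},
191--204 (1980).

\bibitem{Hart} R. Hartshorne, {\em Algebraic Geometry}, Springer, 1977.

\bibitem{Hu} Z. Hu {\em et al.}, ``Single-shot coded diffraction phase retrieval,''
arXiv:2610.17064 (2026).

\bibitem{HL} G. Huang and S. Li, ``PhaseLift for coded diffraction patterns: optimal
sampling rate,'' arXiv:2608.02450 (2026).

\bibitem{HW} M. Huang and T. Wang, ``The Gauss--Newton method for phase retrieval from
coded diffraction patterns,'' arXiv:2610.18021 (2026).

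\bibitem{JEH} K. Jaganathan, Y. C. Eldar and B. Hassibi, ``Phase retrieval with masks using
convex optimization,'' {\em Proc. IEEE Int. Symp. Inform. Theory}, 1655--1659 (2015).

\bibitem{LFB} R. G. Lane, W. R. Fright and R. H. T. Bates, ``Direct phase retrieval,''
{\em IEEE Trans. Acoust. Speech Signal Process.} {\bf 35}, 520--526 (1987).

\bibitem{LW} S. Lang and A. Weil, ``Number of points of varieties in finite fields,''
{\em Amer. J. Math.} {\bf 76}, 819--827 (1954).

\bibitem{WY} C. C. Wackerman and A. E. Yagle, ``Phase retrieval and estimation with use of
real-plane zeros,'' {\em J. Opt. Soc. Am. A} {\bf 11}, 2016--2026 (1994).

\bibitem{Wal} I. Waldspurger, ``Phase retrieval with random Gaussian sensing vectors by
alternating projections,'' {\em IEEE Trans. Inform. Theory} {\bf 64}, 3301--3312 (2018).

\bibitem{Weil} A. Weil, ``On some exponential sums,'' {\em Proc. Nat. Acad. Sci. USA}
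{\bf 34}, 204--207 (1948).

\end{thebibliography}

\end{document}
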